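# Sensing Matrices Give No Coding Gain: Sharp Thresholds for Exact Recovery of Sparse Binary Vectors over All Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a power-constrained sensing matrix can act as an error-correcting code for a $k$-sparse binary vector, so that recovering the whole vector is easier than passing $n$ independent tests. We show that it cannot. Under Gaussian noise and any product prior, orthogonal columns maximize the probability of exact recovery among all matrices with given column norms.

As a consequence, for every $k\le n/2$ and every noise variance $\sigma^2>0$, the optimal number of noisy linear measurements over all designs and decoders is asymptotically
$$\max\left\{\frac{2\log\binom nk}{\log(1+k/\sigma^2)},\ \ 2\sigma^2\Big(1-\frac kn\Big)\big(\sqrt{\log k}+\sqrt{\log n}\big)^2\right\}.$$
For logistic regression with parameter $\beta$, we prove the second bound with $4/\beta^2$ in place of $\sigma^2$. In both models, top-$k$ correlation decoding therefore has the best possible leading constant when noise dominates.

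We also show that the optimal order for logistic regression is $k\log(n/k)+(\sqrt k/\beta+1/\beta^2)\log n$ for all parameters. The term $\sqrt k/\beta$ can make it harder than noisy one-bit compressed sensing by an unbounded factor.

## 1 Introduction

We work in the setting of Mazumdar and Sangwan [MS25]. The unknown signal $x$ lies in $\mathcal X_k$, the set of vectors in $\{0,1\}^n$ with exactly $k$ ones, where $1\le k\le n/2$. A *design* is a possibly random matrix $A\in\mathbb R^{m\times n}$, independent of $x$, whose rows satisfy
$$\mathbb E[(A_i^Tx)^2]\le k\qquad\text{for all } i\in[m],\ x\in\mathcal X_k.\tag{1}$$
The decoder sees $A$ and conditionally independent outputs from one of three models, where $z_i\sim\mathcal N(0,\sigma^2)$:

- $\mathsf{SparseLinearReg}$: $y_i=A_i^Tx+z_i$.
- $\mathsf{1bCSbinary}$: $y_i=\mathrm{sign}(A_i^Tx+z_i)$.
- $\mathsf{LogisticRegression}$: $y_i\in\{-1,1\}$ with $\mathbb P(y_i=1)=1/(1+e^{-\beta A_i^Tx})$.

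The parameters $k$, $\sigma>0$ and $\beta>0$ may depend arbitrarily on $n$. We call $m^\circ$ the *threshold* of a model if the following hold for every fixed $\epsilon\in(0,1)$ as $n\to\infty$.

- If $m\ge(1+\epsilon)m^\circ$, some design and decoder have maximum error probability $o(1)$.
- If $m\le(1-\epsilon)m^\circ$, every design and decoder have error probability at least $\epsilon-o(1)$ for uniformly random $x$.

The lower bounds of [MS25] treat $Ax$ as a codeword and divide the entropy of $x$ by a channel capacity. They would hold equally for a nonlinear encoder. A good channel code ties its message bits together, so that errors come in rare bursts and the whole message is usually correct. Can a sensing matrix do the same?

**Our contributions.**

- At every finite size and noise level, orthogonal columns are optimal for recovering independent bits from Gaussian linear measurements (Theorem 2).
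- We prove a lower bound for all designs in all three models (Theorem 3). For linear and logistic measurements at low signal-to-noise ratio, it shows that the algorithm analyzed in [MS25] has the optimal constant (Corollary 4).
- We find the threshold of $\mathsf{SparseLinearReg}$ for all parameters (Theorem 5). This removes the gap in constants left open in [MS25].
- We find the optimal order for $\mathsf{LogisticRegression}$ for all parameters (Theorem 6) and separate it from $\mathsf{1bCSbinary}$ (Corollary 7).

### 1.1 Discussion of results and related works

**Intuition for the lower bounds.** Suppose the columns are orthogonal with norm $t\sigma$. Recovery requires the weakest of $k$ true coordinates to exceed the strongest of $n-k$ false ones. Hence $t$ must be about $\sqrt{2\log k}+\sqrt{2\log n}$.

Below this value, any matrix with the same column norms makes many coordinate errors *in expectation*, as one sees by revealing all coordinates but one. This does not rule out exact recovery, because correlated columns can make the single-coordinate tests fail together on a rare event. Our main task is to show that no design can profit from this.

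**Linear measurements.** The boundary $\sqrt{2\log k}+\sqrt{2\log n}$ is known for the Gaussian sequence model [BNST18] and for expected Hamming loss in regression [GJWY12, JJ12]; see also [NT20]. The probability of exact recovery has mostly been studied for i.i.d. designs [FRG09, WWR10, SC17]. The capacity term in our formula is the all-or-nothing point of [RXZ19] and the identification cost of [CCG17].

For arbitrary designs, the bounds we know of are the capacity term and the standard reduction to a single unknown support element. The latter gives about $2\sigma^2\log n$ when $k=o(n)$. Theorem 3 improves this by a factor of up to four, and Theorem 5 shows that no further improvement is possible. Our upper bounds use standard methods; the main new content is the converse for all designs.

**Comparison inequalities.** Under a uniform prior, the optimal success probability is a multiple of the Wills functional of the codebook. Mourtada [Mou23, Theorem 4.1] proved that this functional grows when all pairwise distances grow. He also studied it under Minkowski sums [Mou23, Section 5.2]. For unbiased bits, Theorem 2(a) is an inequality for a Minkowski sum of two-point sets, and we claim no priority for that case.

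Sparse recovery needs biased priors, and our comparison lemma only asks for distances to grow on average. Its proof combines smooth-maximum interpolation [Cha05] with the sum and difference of two replicas, in the spirit of [Gin70]. Finding the exactly optimal equal-norm design for $k=1$ is the weak simplex problem, recently resolved by Mulgund [Mul26]. We do not use that result.

**Binary outputs.** The logistic bounds in [MS25] are for Gaussian designs, and they differ in order when $k=n^{1-o(1)}$. Three regimes in $\beta$, as in Theorem 6, appear in [HM24] for estimating real vectors under Gaussian design. Scarlett and Cevher [SC17, Corollary 4] found an $\Omega(n\sqrt{\log n})$ bound for one-bit measurements with Gaussian design and linear sparsity. Corollary 7 shows that a better design avoids such a cost in the one-bit model, while no design avoids it in the logistic model.

Our sharp logistic converse is related to the logarithmic lower bounds for update-efficient codes [MCW14]. It borrows the passage to list decoding from the blowing-up method [AGK76], and the use of sparse hypercube subgraphs from [HLW94].

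**Notation.** Logarithms are natural unless a base is shown. We write
$$p=k/n,\qquad \Lambda=\big(\sqrt{\log k}+\sqrt{\log n}\big)^2 .$$
The columns of $A$ are $a_1,\dots,a_n$, the support of $x$ is $S_x$, and $e_j$ is a standard basis vector. The standard Gaussian tail function is $Q$.

**Organization.** Section 2 states the results, and Section 3 proves Theorems 2 and 3. Section 4 lists open problems. Appendix A contains the remaining proofs, and Appendix B compares our constants with those of [MS25].

## 2 Main results

### 2.1 Design and algorithm

Let $G\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries. The *centered Gaussian design* is
$$A=(1-p)^{-1/2}\,G\,(I-\mathbf 1\mathbf 1^T/n).$$
It satisfies (1) with equality, because $\|x-p\mathbf 1\|^2=k(1-p)$. Centering avoids spending power on the known quantity $\mathbf 1^Tx$.

> **Algorithm 1** ([PVY17, MS25]). Compute $A^Ty$ and return the positions of its $k$ largest entries.

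**Proposition 1 (Leading constant of Algorithm 1).** Fix $\epsilon>0$. With the centered Gaussian design, Algorithm 1 has error probability $o(1)$ if $m\ge(1+\epsilon)\,2(1-p)V\Lambda$, where
$$V=\begin{cases}k+\sigma^2&\text{for }\mathsf{SparseLinearReg},\\ \frac\pi2(k+\sigma^2)&\text{for }\mathsf{1bCSbinary},\\ 2k+4/\beta^2&\text{for }\mathsf{LogisticRegression}.\end{cases}$$

Similar calculations for the linear model appear in [FRG09, GJWY12].

### 2.2 Lower bounds on sample complexity

For a fixed matrix $A$ and a prior $\pi$, let $P_\pi(A)$ be the largest probability with which $x\sim\pi$ can be recovered from $Ax+z$. Let
$$\mathrm{err}(q,t)=\inf_{\tau\in\mathbb R}\big[(1-q)Q(\tau)+qQ(t-\tau)\big].$$
This is the Bayes error for recovering $b\sim\mathrm{Bernoulli}(q)$ from $tb+\mathcal N(0,1)$.

**Theorem 2 (Orthogonal columns are optimal).** Let $A$ be any real matrix with $n$ columns.

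(a) If the coordinates of $x\sim\pi$ are independent with $x_j\sim\mathrm{Bernoulli}(p_j)$ and $0<p_j<1$, then
$$P_\pi(A)\le\prod_{j=1}^n\big(1-\mathrm{err}(p_j,\|a_j\|/\sigma)\big).$$
Equality holds when the columns are orthogonal.

(b) If $\pi$ is uniform on $\mathcal X_k$ and $\|a_i-a_j\|\le D$ for all $i,j$, then $P_\pi(A)\le P_\pi\big(\tfrac{D}{\sqrt2}I_n\big)$.

The $j$th factor in (a) is the probability of decoding $x_j$ correctly when all other coordinates are known. Thus no matrix does better than if these $n$ tests failed independently.

**Theorem 3 (Lower bound for all designs).** Let $J=1/\sigma^2$ for $\mathsf{SparseLinearReg}$ and $\mathsf{1bCSbinary}$, and let $J=\beta^2/4$ for $\mathsf{LogisticRegression}$. Fix $\epsilon\in(0,1)$. If
$$m\le(1-\epsilon)\,\frac{2(1-p)\Lambda}{J},$$
then every design and decoder have error probability at least $\epsilon-o(1)$ for uniform $x\in\mathcal X_k$.

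The error need not tend to one, because (1) lets a random design spend all its power with probability about $1-\epsilon$. Combining Proposition 1 with Theorem 3 gives the following.

**Corollary 4 (Optimality of Algorithm 1).** Suppose $\sigma^2/k\to\infty$, or $\beta^2k\to0$ in the logistic model.

- The threshold of $\mathsf{SparseLinearReg}$ is $2\sigma^2(1-p)\Lambda$, and Algorithm 1 attains it.
- The threshold of $\mathsf{LogisticRegression}$ is $8(1-p)\Lambda/\beta^2$, and Algorithm 1 attains it.
- For $\mathsf{1bCSbinary}$, Algorithm 1 is within a factor $\pi/2+o(1)$ of the best design and decoder.

### 2.3 Matching upper and lower bounds at all noise levels

**Theorem 5 (Threshold of $\mathsf{SparseLinearReg}$).** For all $1\le k\le n/2$ and $\sigma>0$, the threshold is
$$m^\circ=\max\left\{\frac{2\log\binom nk}{\log(1+k/\sigma^2)},\ 2\sigma^2(1-p)\Lambda\right\}.$$
The centered Gaussian design with maximum likelihood decoding attains it.

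For example, let $k=n^{\theta+o(1)}$ with $0<\theta<1$, and fix $\mathsf{snr}=k/\sigma^2$. A sensing matrix can then attain the capacity of the Gaussian channel if and only if
$$\frac{\log(1+\mathsf{snr})}{\mathsf{snr}}\le\frac{1-\sqrt\theta}{1+\sqrt\theta}.$$

**Theorem 6 (Optimal order for $\mathsf{LogisticRegression}$).** Let
$$M=k\log\frac nk+\Big(\frac{\sqrt k}{\beta}+\frac1{\beta^2}\Big)\log n .$$
There are absolute constants $c,C>0$ with the following properties. If $m\le cM$ and $n$ is large, every design and decoder have average error probability at least $1/2$. If $m\ge CM$, maximum likelihood decoding with the i.i.d. $\mathcal N(0,1)$ design has error probability $o(1)$.

The bounds of [MS25] treat $\sigma$ and $1/\beta$ alike. The optimal sample complexities do not.

**Corollary 7 (Logistic is harder than probit).** For $k=n/2$, the optimal number of measurements for $\mathsf{1bCSbinary}$ is $\Theta(n+\sigma^2\log n)$. In particular, when $\sigma^2=1/\beta^2=n/\log n$, it is $\Theta(n)$ for $\mathsf{1bCSbinary}$ and $\Theta(n\sqrt{\log n})$ for $\mathsf{LogisticRegression}$.

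## 3 Proofs

**Lemma 8 (Averaged comparison).** Let $\mathcal X\subset\mathbb R^n$ be finite, and let $\pi(x)\propto e^{\langle b,x\rangle}$ on $\mathcal X$ for some $b\in\mathbb R^n$. For $s\in\mathcal X+\mathcal X$, put
$$\mathcal D_s=\{x-x':\ x,x'\in\mathcal X,\ x+x'=s\}.$$
Let $A$ and $B$ be matrices with $n$ columns. Suppose that, for every $s$, the function $\|Bd\|^2$ is constant on $\mathcal D_s$ and is at least the average of $\|Ad\|^2$ over $\mathcal D_s$. Then $P_\pi(A)\le P_\pi(B)$.

*Proof.* Rescale so that $\sigma=1$. For $t\in[0,1]$, let $A^{(t)}$ be $\sqrt{1-t}\,A$ stacked on top of $\sqrt t\,B$. With $z$ standard Gaussian, set
$$h_x(t)=\log\pi(x)+\langle A^{(t)}x,z\rangle-\tfrac12\|A^{(t)}x\|^2 .$$
If $\varphi$ is the standard Gaussian density, then
$$P_\pi(A^{(t)})=\int\max_x\pi(x)\varphi(y-A^{(t)}x)\,dy=\mathbb E\max_xe^{h_x(t)} .$$
For $\alpha>1$, define $F(h)=(\sum_xe^{\alpha h_x})^{1/\alpha}$ and $\mu_x=e^{\alpha h_x}/\sum_{x'}e^{\alpha h_{x'}}$. Then
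$$\partial_xF=F\mu_x,\qquad\partial_x\partial_{x'}F=F\big(\alpha\mu_x1_{x=x'}-(\alpha-1)\mu_x\mu_{x'}\big).$$
These derivatives are bounded by a multiple of $\sum_xe^{h_x}$, so Gaussian integration by parts applies. With $\Delta(x,x')=\langle Bx,Bx'\rangle-\langle Ax,Ax'\rangle$, it gives, for $0<t<1$,
$$\begin{aligned}\frac d{dt}\mathbb EF(h(t))&=\frac12\,\mathbb E\Big[\sum_{x,x'}\Delta(x,x')\,\partial_x\partial_{x'}F-\sum_x\Delta(x,x)\,\partial_xF\Big]\\&=\frac{\alpha-1}4\,\mathbb E\Big[F\sum_{x,x'}\mu_x\mu_{x'}\big(\|B(x-x')\|^2-\|A(x-x')\|^2\big)\Big].\end{aligned}\tag{2}$$

Fix $z$, and group the pairs $(x,x')$ by their sum $s$. With $d=x-x'$, the parallelogram law gives
$$h_x+h_{x'}=\text{const}+\langle b,s\rangle+\langle A^{(t)}s,z\rangle-\tfrac14\|A^{(t)}s\|^2-\tfrac14\|A^{(t)}d\|^2 .$$
Since $\|Bd\|$ is constant on $\mathcal D_s$, the weight $\mu_x\mu_{x'}$ within a group is proportional to $\exp(-\alpha(1-t)\|Ad\|^2/4)$. This is a decreasing function of $\|Ad\|^2$. The weighted mean of $\|Ad\|^2$ is therefore at most its uniform mean, which is at most $\|Bd\|^2$.

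Every group thus contributes a nonnegative amount to (2), so $\mathbb EF(h(0))\le\mathbb EF(h(1))$. Let $\alpha\to\infty$ and use dominated convergence. ∎

**Proof of Theorem 2.** In both parts the prior has the form required by Lemma 8. Given $s$, let $T=\{j:s_j=1\}$.

(a) Take $B=\mathrm{diag}(\|a_1\|,\dots,\|a_n\|)$. The set $\mathcal D_s$ consists of all sign vectors on $T$. Hence the average of $\|Ad\|^2$ is $\sum_{j\in T}\|a_j\|^2=\|Bd\|^2$. With $B$, or with any matrix having orthogonal columns of these norms, the problem splits into independent scalar tests. The success probability is then the stated product.

(b) Take $B=(D/\sqrt2)I_n$. Now $|T|=2l$ for some $l$, and $\mathcal D_s$ consists of the sign vectors on $T$ with sum zero. To sample one uniformly, choose a uniform perfect matching of $T$ and give each pair opposite signs, with independent fair orientations. Given the matching, the mean of $\|Ad\|^2$ is the sum of $\|a_i-a_j\|^2$ over its pairs. This is at most $lD^2=\|Bd\|^2$. ∎

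**Proof of Theorem 3.** The outputs of $\mathsf{1bCSbinary}$ are functions of those of $\mathsf{SparseLinearReg}$, so it suffices to treat the linear and logistic models. By passing to subsequences, we may assume that either $k=n^{o(1)}$, or $k\ge n^\gamma$ for a fixed $\gamma>0$.

Suppose first that $k=n^{o(1)}$. In both models, the divergence of the output law at input $u$ from the output law at input $0$ is at most $Ju^2/2$. Hence (1) gives
$$I(x;y\mid A)\le mJk/2\le(1-\epsilon)k\Lambda .$$
Also $\log\binom nk\ge k\log(n/k)=(1-o(1))k\Lambda$. Fano's inequality completes this case.

From now on, assume $k\ge n^\gamma$. Let $\bar a$ be the mean of the columns, let $\tilde A$ have columns $\tilde a_j=a_j-\bar a$, and put $\mathcal E(A)=\frac1n\sum_j\|\tilde a_j\|^2$. A uniform $x\in\mathcal X_k$ has covariance $\frac{k(n-k)}{n(n-1)}(I-\mathbf 1\mathbf 1^T/n)$. Therefore
$$mk\ge\mathbb E\|Ax\|^2\ge k(1-p)\,\mathbb E\,\mathcal E(A).$$
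Fix $\kappa\in(0,1)$. By Markov's inequality, $J\mathcal E(A)>2\kappa^2\Lambda$ has probability at most $(1-\epsilon)/\kappa^2$. Since $\kappa$ can be arbitrarily close to one, the following claim proves the theorem.

> **Claim.** For every sequence of deterministic matrices with $J\mathcal E(A)\le2\kappa^2\Lambda$, the optimal average success probability tends to zero.

Call an index $j$ *light* if $J\|\tilde a_j\|^2\le2\kappa\Lambda$. For the matrices in the Claim, at least $(1-\kappa)n$ indices are light.

***The Claim for linear measurements.*** On $\mathcal X_k$, the vectors $Ax$ and $\tilde Ax$ differ by the known vector $k\bar a$. Let $\pi$ be the i.i.d. $\mathrm{Bernoulli}(p)$ prior. Its most likely weight is $k$, so $\pi(\mathcal X_k)\ge1/(n+1)$. By Theorem 2(a), the success probability on $\mathcal X_k$ is at most
$$(n+1)P_\pi(\tilde A)\le(n+1)\exp\Big(-\sum_j\mathrm{err}(p,\|\tilde a_j\|/\sigma)\Big).\tag{3}$$
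For a light index, $t=\|\tilde a_j\|/\sigma\le\sqrt{2\kappa\log n}+\sqrt{2\kappa\log k}$. Every $\tau$ therefore satisfies $\tau\le\sqrt{2\kappa\log n}$ or $t-\tau\le\sqrt{2\kappa\log k}$. It follows that
$$n\cdot\mathrm{err}(p,t)\ge\min\Big\{\tfrac n2Q\big(\sqrt{2\kappa\log n}\big),\ kQ\big(\sqrt{2\kappa\log k}\big)\Big\}\ge k^{1-\kappa-o(1)} .$$
So (3) is at most $(n+1)\exp(-k^{1-\kappa-o(1)})$, which tends to zero.

***The Claim for logistic measurements.*** We use two classical facts.

- (Talagrand [Tal95].) If $y$ has independent coordinates in $[0,1]$ and $\mathcal C\subset\mathbb R^m$ is closed and convex, then $\mathbb P(y\in\mathcal C)\,\mathbb P(\mathrm{dist}(y,\mathcal C)\ge w)\le e^{-w^2/4}$.
- (Edge isoperimetry [Har64].) Any $N$ vertices of a hypercube span at most $\frac12N\log_2N$ edges.

Suppose that, along a subsequence, the success probability is at least $3\delta$ for a fixed $\delta>0$. Recode the outputs as $y_i\in\{0,1\}$. For $x\in\mathcal X_k\cup\mathcal X_{k-1}$, define
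$$u_x=\beta(\tilde Ax+k\bar a),\qquad\ell_x(y)=\langle u_x,y\rangle-\sum_i\log(1+e^{u_{x,i}}).$$
Then $e^{\ell_x}$ is a product distribution on $\{0,1\}^m$. For $x\in\mathcal X_k$, it is the true law of the outputs.

Fix $\eta>0$ so that $\kappa'=(1+4\eta)\kappa<1$. Introduce an auxiliary observation $y'=\sqrt\eta\,u_x+\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $y$. Let $\mathbb P_x$ be the law of $(y,y')$, and let $f_x$ be its density.

*Step 1: a short list that rarely misses.* For $x\in\mathcal X_k$, let
$$\mathcal C_x=\Big\{y\in\mathbb R^m:\ \sum_{x'\in\mathcal X_k}e^{\ell_{x'}(y)-\ell_x(y)}\le1/\delta\Big\}.$$
This set is closed and convex. An output $y$ lies in it exactly when the posterior probability of $x$ given $y$ is at least $\delta$.

The probability that a decoder is correct while its output has posterior probability below $\delta$ is at most $\delta$. Hence the average of $\mathbb P_x(y\in\mathcal C_x)$ over $\mathcal X_k$ is at least $2\delta$. The set $\mathcal G=\{x\in\mathcal X_k:\mathbb P_x(y\in\mathcal C_x)\ge\delta\}$ therefore has size at least $\delta\binom nk$.

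Put $w^2=4\log(2k/\delta)$. For $x\in\mathcal G$, Talagrand's inequality gives
$$\mathbb P_x\big(\mathrm{dist}(y,\mathcal C_x)\ge w\big)\le\frac1{2k}.\tag{4}$$
Define a probability distribution on $\mathcal X_k$ by
$$q(x\mid y,y')\propto\exp\Big(\ell_x(y)-\tfrac14\|y'-\sqrt\eta\,u_x\|^2\Big).$$
The coefficient $\frac14$, half of that in the true likelihood, produces a penalty on distant competitors. Indeed, let $x$ be the true signal and suppose $y$ is within distance $w$ of some $y_0\in\mathcal C_x$. Writing $v=u_{x'}-u_x$ in each summand,
$$\begin{aligned}\mathbb E_\zeta\frac1{q(x\mid y,y')}&=\sum_{x'}e^{\ell_{x'}(y)-\ell_x(y)}\,e^{-\eta\|v\|^2/8}\\&\le\sum_{x'}e^{\ell_{x'}(y_0)-\ell_x(y_0)}\,e^{w\|v\|-\eta\|v\|^2/8}\le\delta^{-1}e^{2w^2/\eta}.\end{aligned}$$
Set $L=2k\delta^{-1}e^{2w^2/\eta}$, so that $L=n^{O(1)}$. The list $\mathcal L(y,y')=\{x:q(x\mid y,y')\ge1/L\}$ has at most $L$ elements. Markov's inequality and (4) give
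$$\mathbb P_x(x\notin\mathcal L)\le1/k\qquad\text{for all }x\in\mathcal G.\tag{5}$$

*Step 2: a short list forces neighbors to be distinguishable.* Fix $(y,y')$. Let $\mathcal V$ consist of $\mathcal L$ and all vectors obtained by deleting one support element from a member of $\mathcal L$. Then $|\mathcal V|\le(k+1)L$. Give each $x$ the weight $\omega(x)=f_x(y,y')/\binom n{|S_x|}$.

Apply edge isoperimetry to the sets $\{x\in\mathcal V:\omega(x)>r\}$ and integrate over $r>0$. This gives
$$\sum_{x\in\mathcal L}\sum_{j\in S_x}\min\{\omega(x),\omega(x-e_j)\}\le\tfrac12\log_2\big((k+1)L\big)\sum_{x\in\mathcal X_k\cup\mathcal X_{k-1}}\omega(x).$$
Now integrate over $(y,y')$. The last sum integrates to $2$. On the left, keep only $x\in\mathcal G$. By (5), dropping the restriction $x\in\mathcal L$ then adds at most $1$ in total. Therefore
$$\binom nk^{-1}\sum_{x\in\mathcal G}\sum_{j\in S_x}\int\min\Big\{f_x,\ \frac{n-k+1}kf_{x-e_j}\Big\}\le1+\log_2\big((k+1)L\big)=O(\log n).\tag{6}$$

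*Step 3: light neighbors are not distinguishable enough.* Fix $x\in\mathcal X_k$ and a light $j\in S_x$. Let $R_t$ be the law of $(y,y')$ with parameter vector $u_{x-e_j}+t\beta\tilde a_j$. Thus $R_0=\mathbb P_{x-e_j}$ and $R_1=\mathbb P_x$.

These laws form an exponential family in $t$, with sufficient statistic $Z=\beta\langle\tilde a_j,\,y+\sqrt\eta\,y'\rangle$. Its log-partition function $\psi$ satisfies
$$\psi''(t)=\mathrm{Var}_{R_t}Z\le(\tfrac14+\eta)\beta^2\|\tilde a_j\|^2\le2\kappa'\Lambda .$$
Take $t_0=\sqrt{(\log n)/\Lambda}$, so that $1-t_0=\sqrt{(\log k)/\Lambda}$. By Chebyshev's inequality, $|Z-\psi'(t_0)|\le2\sqrt{2\Lambda}$ with $R_{t_0}$-probability at least $3/4$. On this event, Taylor's theorem gives, for $t\in\{0,1\}$,
$$\log\frac{dR_t}{dR_{t_0}}=(t-t_0)Z-\psi(t)+\psi(t_0)\ge-2\sqrt{2\Lambda}-\kappa'\Lambda(t-t_0)^2 .$$
The corresponding integral in (6) is consequently at least
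$$\tfrac34e^{-2\sqrt{2\Lambda}}\min\Big\{k^{-\kappa'},\ \frac n{2k}\,n^{-\kappa'}\Big\}\ge k^{-\kappa'}n^{-o(1)} .$$

For uniform $x$, the number of light indices in $S_x$ has mean at least $(1-\kappa)k$ and variance at most $k$. It is therefore at least $(1-\kappa)k/2$ for all but an $o(1)$ fraction of $\mathcal X_k$. So the left side of (6) is at least
$$(\delta-o(1))\,\frac{1-\kappa}2\,k^{1-\kappa'}n^{-o(1)} .$$
Since $k\ge n^\gamma$, this contradicts (6). The Claim and the theorem follow. ∎

## 4 Conclusion and open problems

A sensing matrix can compress a sparse binary vector, but it cannot protect the coordinates jointly. For linear measurements, this obstruction and channel capacity together determine the threshold. For logistic measurements, it determines the threshold at low signal-to-noise ratio.

Our results for $\mathsf{1bCSbinary}$ are less complete. When $\sigma^2\gg k$, the optimal coefficient of $\sigma^2(1-p)\Lambda$ lies between $2$ and $\pi$, and we have not determined it. The logistic proof does not carry over directly, because the probit log-odds is not a Lipschitz function of the input. We also leave open the optimal order for $\mathsf{1bCSbinary}$ when $n^{1-o(1)}\le k=o(n)$ and $\sigma^2\ll k$.

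## Appendix A: Remaining proofs

### A.1 Proof from Section 2.1

**Proof of Proposition 1.** The vectors $A^Ty$ and $G^Ty$ rank the coordinates identically. Let $w=(x-p\mathbf 1)/\sqrt{k(1-p)}$, a unit vector, and let $\xi=Gw$. Then $Ax=\sqrt k\,\xi$, and $G(I-ww^T)$ is independent of $(\xi,y)$. Hence, for an independent $g\sim\mathcal N(0,I_n)$,
$$\frac{G^Ty}{\|y\|}\overset d=g+tw,\qquad t=\frac{\langle\xi,y\rangle}{\|y\|}-\langle w,g\rangle .$$
The algorithm succeeds if
$$\frac t{\sqrt{k(1-p)}}>\max_{j\notin S_x}g_j-\min_{j\in S_x}g_j .$$
By a union bound, the right side is at most $\sqrt{2\Lambda}+O_P(1)$.

Let $r=\mathbb E[\xi_1y_1]/\sqrt{\mathbb Ey_1^2}$. We have $t=r\sqrt m+O_P(1)$. For binary outputs, this follows from Chebyshev's inequality, since $\|y\|=\sqrt m$. In the linear model, conditionally on $y$, the variable $\langle\xi,y\rangle/\|y\|$ has variance at most one and mean $r\|y\|/\sqrt{k+\sigma^2}=r\sqrt m+O_P(1)$.

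Since $\Lambda\to\infty$, it remains to check that $k/r^2\le V$. In the linear model, $r^2=k/(k+\sigma^2)$. In the one-bit model, $r^2=\frac2\pi k/(k+\sigma^2)$. In the logistic model, as in [MS25], Stein's lemma and $\cosh u\le e^{u^2/2}$ give
$$r=\frac{\beta\sqrt k}2\,\mathbb E\,\mathrm{sech}^2\Big(\frac{\beta\sqrt k\,\xi_1}2\Big)\ge\frac{\beta\sqrt k}{2\sqrt{1+\beta^2k/2}} .$$
Thus $k/r^2\le2k+4/\beta^2$. ∎

### A.2 Proofs from Section 2.3

We use two elementary facts. For $1\le l\le k\le n/2$ and $\tau=k/l$,
$$\log(en/l)\le3\log(n/k)\log(e\tau),\qquad\text{and}\qquad\sum_{l=1}^k(en/l)^{-l}\to0.\tag{7}$$
The first follows from $\log(n/k)>1/2$, and the second from dominated convergence.

**Proof of Theorem 5.** Let $H=\log\binom nk$. Constraint (1) gives $I(x;y\mid A)\le\frac m2\log(1+k/\sigma^2)$, so the first term of $m^\circ$ is necessary by Fano's inequality. The second term is necessary by Theorem 3.

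For sufficiency, put $s^2=(1-p)\sigma^2$. For $x,x'\in\mathcal X_k$, we have $A(x-x')=(1-p)^{-1/2}G(x-x')$. Maximum likelihood therefore has the same error probability as for the design $G$ with noise variance $s^2$. The hypothesis implies
$$m\ge(1+\epsilon)\max\Big\{\frac{2H}{\log(1+k/s^2)},\ 2s^2\Lambda\Big\}.$$

Fix $l$ elements of the support, and consider replacing them by $l$ elements outside it. The sum of the removed columns is $\mathcal N(0,lI_m)$. Each of the $\binom{n-k}l$ competing sums has the same law and is independent of the removed sum and the noise. This is all that Gallager's random coding bound requires [Gal68, Section 5.6]; see [AAS17] for its use in support recovery. For Gaussian inputs, that bound and a union over the removed elements bound the error by $\sum_{l=1}^kT_l$, where
$$T_l=\min_{0\le\rho\le1}\binom kl\binom{n-k}l^{\rho}\Big(1+\frac l{(1+\rho)s^2}\Big)^{-m\rho/2}.$$
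Let $K$ be a large constant depending on $\epsilon$, and write $b_l=\log(1+l/(2s^2))$. We split the sum into three ranges.

*Range 1: $l\le\epsilon s^2/4$.* Put $u=\log(ek)$, $v=\log(en)$ and $\rho=\sqrt{u/v}$. The binomial factors are at most $e^{l(u+\sqrt{uv})}$. Since $\log(1+t)\ge t/(1+t)$ and $(\sqrt u+\sqrt v)^2\sim\Lambda$, for large $n$ we have
$$\frac{m\rho}2\log\Big(1+\frac l{(1+\rho)s^2}\Big)\ge\Big(1+\frac\epsilon2\Big)\frac{l\rho}{1+\rho}(\sqrt u+\sqrt v)^2=\Big(1+\frac\epsilon2\Big)l\,(u+\sqrt{uv}).$$
So $T_l\le e^{-\epsilon l\sqrt v/2}$, and these terms sum to $o(1)$.

*Range 2: $\epsilon s^2/4<l\le k/K$.* Take $\rho=1$ and $\tau=k/l\ge K$. Since $b_l\ge\log(1+\epsilon/8)$,
$$\log(1+k/s^2)\le\log(2\tau)+b_l\le C_\epsilon b_l\log(2\tau).$$
For $K$ large enough, (7) then gives
$$\frac{mb_l}2\ge\frac{l\tau\log(n/k)}{C_\epsilon\log(2\tau)}\ge3l\log(en/l).$$
Thus $T_l\le(en/l)^{-l}$, and these terms sum to $o(1)$.

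*Range 3: $l>\max\{\epsilon s^2/4,\ k/K\}$.* By passing to subsequences, assume that either $p\to0$ or $p$ is bounded away from zero.

If $p\to0$, take $\rho=\epsilon/2$. Concavity of the logarithm gives
$$\frac m2\log\Big(1+\frac l{(1+\rho)s^2}\Big)\ge\frac{ml}{2(1+\rho)k}\log(1+k/s^2)\ge\frac{1+\epsilon}{1+\rho}\,l\log(1/p).$$
The binomial factors are at most $(eK)^l(eK/p)^{\rho l}$. Hence $T_l\le\big((eK)^2p^{\epsilon^2/6}\big)^l$, and these terms sum to $o(1)$.

If $p$ is bounded away from zero, take $\rho=1$, and let $b$ be the smallest $b_l$ in this range. By Vandermonde's identity, the sum over the range is at most $e^{H-mb/2}$. There are two cases.

- If $k/s^2\ge\sqrt{\log n}$, then $b\ge\log(1+k/s^2)-\log(2K)$. Hence $mb/2\ge(1+\epsilon/2)H$ for large $n$.
- Otherwise, $m\ge2s^2\log n\ge2k\sqrt{\log n}$, while $b\ge\log(1+\epsilon/8)$ and $H\le n$.

In both cases, $e^{H-mb/2}\to0$. ∎

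**Proof of Theorem 6.** *Lower bound.* Suppose the average error is below $1/2$. The outputs are binary, so Fano's inequality gives $m\log2\ge\frac12k\log(n/k)-\log2$.

For the other two terms, generate $S_x=T\cup\{j\}$, where $T$ is a uniform $(k-1)$-set and $j$ is uniform outside $T$. Let $j'$ be an independent copy of $j$ given $T$, and let $x'$ have support $T\cup\{j'\}$.

Condition on $A$, and fix a row $i$. Write $U=A_i^Tx$, $U'=A_i^Tx'$ and $f(u)=1/(1+e^{-\beta u})$. The symmetrized divergence between the outputs at $U$ and $U'$ is $\beta(U-U')(f(U)-f(U'))$. By convexity of divergence and exchangeability of $(U,U')$,
$$I(j;y_i\mid T)\le\frac\beta2\,\mathbb E\big[(U-U')(f(U)-f(U'))\big]=\beta\,\mathbb E\big[(U-U')f(U)\big].$$
Given $x$, the index $j$ is uniform on $S_x$, and $j'$ is uniform on $S_x^c\cup\{j\}$. With $W=U-\mathbb EU$, this gives
$$\mathbb E[U-U'\mid x]=\frac Wk-\frac{W/k-W}{n-k+1}=\frac{nW}{k(n-k+1)} .$$
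The function $f$ is increasing, takes values in $[0,1]$, and is $(\beta/4)$-Lipschitz. Therefore
$$I(j;y_i\mid T)\le\frac{2\beta}k\,\mathrm{Cov}(U,f(U))\le\frac{2\beta}k\min\Big\{\frac12\sqrt{\mathrm{Var}\,U},\ \frac\beta4\mathrm{Var}\,U\Big\}.$$
Average over $A$ using (1) and Jensen's inequality, and sum over the rows. A decoder for $x$ recovers $j$ when $T$ is known, so Fano's inequality yields
$$m\min\{\beta/\sqrt k,\ \beta^2/2\}\ge\tfrac12\log(n-k+1)-\log2 .$$
Together with the first bound, this gives $m>cM$ for a small absolute constant $c$ and large $n$.

*Upper bound.* Let $x,x'\in\mathcal X_k$ be at Hamming distance $2l$. For a standard Gaussian row, the two inputs are $X+Y$ and $X-Y$, where $X\sim\mathcal N(0,k-l/2)$ and $Y\sim\mathcal N(0,l/2)$ are independent. The Bhattacharyya coefficient of the two output laws is
$$B_l=\frac{\cosh(\beta X/2)}{\sqrt{\cosh(\beta(X+Y)/2)\cosh(\beta(X-Y)/2)}}=\Big(1+\frac{\sinh^2(\beta Y/2)}{\cosh^2(\beta X/2)}\Big)^{-1/2}.$$
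Consider the event that $|Y|\ge\sqrt l$ and $|X|\le\max\{\sqrt l,1/\beta\}$. Its probability is at least $c_1\min\{1,\max\{\sqrt l,1/\beta\}/\sqrt k\}$. On this event, $1-B_l\ge c_2\min\{1,\beta^2l\}$. Here $c_1,c_2>0$ are absolute constants. Hence
$$1-\mathbb EB_l\ge c_1c_2\min\big\{\sqrt{l/k},\ \beta l/\sqrt k,\ \beta^2l\big\}.$$
By (7) and $\log(e\tau)\le2\sqrt\tau$, the condition $m\ge CM$ with $C$ large gives $m(1-\mathbb EB_l)\ge3l\log(en/l)$ for every $l\le k$. The error probability is then at most
$$\sum_{l=1}^k\binom kl\binom{n-k}l(\mathbb EB_l)^m\le\sum_{l=1}^k(en/l)^{-l}=o(1).\qquad∎$$

**Proof of Corollary 7.** The lower bound for $\mathsf{1bCSbinary}$ follows from counting output bits and from Theorem 3.

For the upper bound, use the row $2\sqrt k\,(e_j-\mathbf 1/(2k))$ for coordinate $j$. Its inner product with $x$ is $\sqrt k\,(2x_j-1)$, so (1) holds. Repeat each row $r=\lceil8\sigma^2(\log n)/k\rceil$ times and decode by majority.

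One repetition is wrong with probability $q=Q(t)$, where $t=\sqrt k/\sigma$. The square $[-t,t]^2$ contains the disc of radius $t$. Comparing their Gaussian measures gives $4q(1-q)=1-(1-2q)^2\le e^{-t^2/2}$. Each majority therefore fails with probability at most $(4q(1-q))^{r/2}\le n^{-2}$.

A union bound gives exact recovery with $m=nr\le n+16\sigma^2\log n$. The logistic statement follows from Theorem 6. ∎

## Appendix B: Comparison with [MS25]

Consider $\mathsf{SparseLinearReg}$ with $k=n^{\theta+o(1)}$, $0<\theta<1$ and $\sigma^2/k\to\infty$. In units of $\sigma^2\log n$, the leading constants are as follows.

| Bound | Constant |
|---|---|
| Lower bound for all designs in [MS25] | $2(1-\theta)$ |
| Reduction to one unknown support element | $2$ |
| **Threshold over all designs (Theorem 5)** | $2(1+\sqrt\theta)^2$ |
| Maximum likelihood upper bound in [MS25] | $4(1+\theta)$ |

In this regime, the maximum over $l$ in the last bound is attained to first order at $l=1$. The choice $l=k(1-k/n)$, which [MS25] observed numerically to be nearly optimal for $\sigma^2=1$, gives only $4(1-\theta)$.

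For $\mathsf{LogisticRegression}$ with $k=n/2$ and $1/\beta^2=n/\log n$, the bounds of [MS25] are $\Omega(n)$ and $O(n\log n)$ for the Gaussian design. Theorem 6 gives $\Theta(n\sqrt{\log n})$, both for that design and for the best possible one.
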